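\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sL}{\mathsf{L}}

\begin{document}

\title{Exact critical coupling and continuous onset of self-sustained activity\\ in sufficiently sparse scale-free networks of excitable neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study excitable leaky integrate-and-fire neurons with delayed pulses on undirected random networks with degree exponent $\gamma>2$, for membrane time constants of at least $3.5$ delays. Our order parameter is the long-time firing rate, maximized over initial states, in the limit of large size. Let $a$ be the input per time step above which an isolated neuron fires. We prove that the critical coupling is $0$ for $\gamma<3$ and, under an explicit sparseness condition, exactly $a/2$ for $\gamma=3$ and exactly $a$ for $\gamma>3$. In these cases the onset is continuous. The rate has exponent $(\gamma-1)/(3-\gamma)$ in the first case, lies between two nonuniversal power laws in the second, and obeys an inverse logarithmic law with an explicit amplitude in the third. The condition holds for the benchmark parameters of Piedrahita, Mazo, Flor\'{\i}a and Moreno, whose mean-field theory predicts a jump at a coupling more than ten times larger. For $\gamma>3$ we also prove, without the sparseness condition, that the onset is either a jump or follows the inverse logarithmic law.
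\end{abstract}

\maketitle

\section{Introduction}

It is an old question in theoretical neuroscience how neurons that cannot fire alone keep one another active. For integrate-and-fire networks the classical answers rest on the diffusion approximation, which requires many inputs per neuron \cite{Brunel}. Recent work includes the effect of rare strong pulses \cite{Tonjes}. On the rigorous side there are mean-field limits \cite{Jabin}, phase transitions for neurons that spike at random \cite{Ferrari,Altamirano}, and sufficient conditions for death or saturation of a finite deterministic network \cite{Cessac}. None of these locates the onset of activity in a deterministic network of bounded mean degree. There, pulses are reflected back to their source, the reset destroys monotonicity, and activity may fail after a very long transient \cite{Roxin}.

Piedrahita, Mazo, Flor\'{\i}a and Moreno \cite{PMFM} studied the dynamics of Ref.~\cite{Roxin} on scale-free networks. They observed that a group of saturated hubs maintains the activity, and derived a mean-field formula for the inter-spike interval (ISI) of each degree class. By requiring the neurons of smallest degree to fire, they concluded that the firing rate jumps at a critical coupling $g_c$, and that $g_c$ is at least the gap between rest and threshold divided by $k_{\min}$.

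Here we determine $g_c$ in the large-size limit, allowing every initial state and assuming, for $\gamma\ge3$, that the network is sufficiently sparse. Three different structures carry the activity near onset. For $\gamma<3$, hubs excite each other directly. For $\gamma>3$, each hub is fed by the echoes of its own spikes. At $\gamma=3$, the main case of Ref.~\cite{PMFM}, hubs are fed by neurons that are shared between two hubs, and this halves the critical coupling. Most of the work goes into showing that no other firing pattern, however irregular, sustains a macroscopic activity at a smaller coupling.

Several ingredients have precedents. The role of $k$-cores in firing-rate models was found in Refs.~\cite{Schwab,Bibireata}, and memory-induced activity on trees in Ref.~\cite{Allah}. Survival on stars, and its competition with survival on cores, are well known for epidemics \cite{CD,MVY,CPS,BKV}. Our case $\gamma<3$ reduces to the known scaling of $k$-cores \cite{DGM}. The exponent $3$ is known to be marginal for cores \cite{Riordan} and for dense subdivided subgraphs \cite{Demaine}. The use of the sparsity of small subgraphs to exclude small active sets follows Refs.~\cite{JL,Nam}. To our knowledge, the critical couplings and onset laws for $\gamma\ge3$ are new.

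\section{Model}

We describe first the network and then the dynamics. Let $D$ be a nonnegative integer random variable with mean $\langle k\rangle$ and
\begin{equation}
\PP(D\ge k)\sim c_0k^{1-\gamma},\qquad \gamma>2,\quad c_0>0 .
\end{equation}
The excess degree $Z$ has law $\PP(Z=k-1)=k\PP(D=k)/\langle k\rangle$. We prescribe degrees $k_v$ for $N$ nodes, with even sum, such that:
\begin{enumerate}
\item[(i)] their empirical law converges to the law of $D$, and their mean to $\langle k\rangle$;
\item[(ii)] if $\gamma>3$, then $\sum_vk_v^q\le CN$ for some constants $q>2$ and $C$.
\end{enumerate}
The degrees may be random, provided that (i) holds in probability and (ii) with high probability (w.h.p.). This covers independent power-law degrees, with or without the cutoff $\sqrt N$ of Ref.~\cite{PMFM}. We pair the half-edges uniformly, delete loops and merge multiple edges.

This graph converges locally in probability to the branching tree in which the root has $D$ children and every other node has an independent copy of $Z$ children (Ref.~\cite{Hofstad}, Theorem 4.1). That is, for any property of rooted balls of fixed radius, the fraction of nodes with that property converges to its probability on the tree. The same holds if the nodes carry independent, identically distributed marks.

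We measure time in units of the pulse delay. Let $\tau$ be the membrane time constant, and put $\lambda=e^{-1/\tau}$ and $\kappa=1-\lambda$. The resting potential $I$ and the threshold $\theta$ satisfy $0<I<\theta$. The potentials $V_v(t)\in[0,\theta)$ and firing states $\chi_v(t)\in\{0,1\}$ evolve by
\begin{equation}\label{dyn}
\begin{gathered}
U_v(t)=\lambda V_v(t-1)+\kappa I+g\sum_{u\sim v}\chi_u(t-1),\\
\chi_v(t)=\mathbf 1\{U_v(t)\ge\theta\},\qquad V_v(t)=(1-\chi_v(t))\,U_v(t),
\end{gathered}
\end{equation}
where $g>0$ is the coupling. The initial state is arbitrary, except that $V_v(0)=0$ if $\chi_v(0)=1$. A neuron starts \emph{at rest} if $\chi_v(0)=0$ and $V_v(0)=I$. Throughout the paper we assume $\kappa<1/4$, which holds for $\tau\ge3.5$.

\section{Basic definitions and notation}

A neuron is \emph{active} if it fires infinitely often. The \emph{firing rate} of a trajectory is
\[
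\limsup_{t\to\infty}\frac1{Nt}\sum_{s=1}^t\sum_v\chi_v(s),
\]
and $\alpha_N(g)$ is its supremum over all initial states. Set
\[
\alpha^+(g)=\inf\{x:\alpha_N(g)\le x\text{ w.h.p.}\},\qquad
\alpha^-(g)=\sup\{x:\alpha_N(g)\ge x\text{ w.h.p.}\}.
\]
A statement about $\alpha(g)$ is asserted for both $\alpha^+$ and $\alpha^-$. The \emph{critical coupling} is $g_c=\inf\{g:\alpha^+(g)>0\}$.

Two single-neuron constants will appear:
\[
a=\kappa(\theta-I),\qquad A=\theta-\kappa I .
\]
A neuron cannot fire at a step in which its input is at most $a$. A neuron that has just fired fires again exactly when its input is at least $A$.

For $\gamma\ge3$ let $\Lambda=\sup_{n\ge2}(n-1)\PP(Z\ge n)$, which is finite, and put
\[
(m,\nu)=\begin{cases}(2,\Lambda),&\gamma=3,\\ (1,\EE Z),&\gamma>3,\end{cases}
\qquad g_*=\frac am,\qquad g_\eps=(1+\eps)g_*,\qquad M=\Big\lceil\frac A{g_*}\Big\rceil .
\]
Note that $M\ge1/\kappa>4$. The \emph{sparseness condition} is that, for some integer $J>1+\Lambda$,
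\begin{equation}\label{sparse}
\frac{\theta/J-\kappa I}{g_*}>2+2\Lambda Q,\qquad\text{where}\quad Q=1+\frac{\nu(1+\nu)}{J-1-\Lambda}.
\end{equation}
The left side diverges as $\tau\to\infty$. Hence every degree law with $\gamma\ge3$ satisfies the condition if the leak is slow enough.

\section{Results}

\subsection{Self-sustained activity and the degree exponent}

\begin{theorem}\label{main}
(a) Let $2<\gamma<3$. Then $\alpha(g)>0$ for all $g>0$, and
\[
\alpha(g)\asymp g^{(\gamma-1)/(3-\gamma)}\qquad(g\downarrow0).
\]
The lower bounds are achieved by firing all neurons at time $0$.

(b) Let $\gamma=3$ and assume \eqref{sparse}. Then $g_c=a/2$, $\alpha(g_c)=0$, and as $\eps\downarrow0$,
\[
\eps^{\beta_++o(1)}\le\alpha(g_\eps)\le\eps^{\beta_-+o(1)} .
\]
Here, with $\Lambda_0=2c_0/\langle k\rangle=\lim_n n\PP(Z\ge n)$,
\[
\beta_+=\frac{2\tau M}{\Lambda_0^2},\qquad
\beta_-=\frac{2\tau\,[M-2-2(J-1)\Lambda Q]}{\Lambda^2}>0 .
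\]

(c) Let $\gamma>3$ and assume \eqref{sparse}. Then $g_c=a$. W.h.p., for all $g\le a$, every trajectory eventually stops firing. As $\eps\downarrow0$,
\begin{equation}\label{Psi}
\alpha(g_\eps)\sim\Psi(\eps):=c_0\Big(1+\frac{\gamma-1}{\gamma-2}\,M\Big)\Big(M\tau\ln\frac1\eps\Big)^{1-\gamma}.
\end{equation}
\end{theorem}

If $\PP(D=k)\propto k^{-3}$ for $k\ge k_{\min}$, then $\PP(Z\ge n)\le\Lambda_0/n$, so $\Lambda=\Lambda_0$. For fixed $J$, both exponents in (b) then diverge as $\tau\to\infty$, and their ratio tends to $1$.

The benchmark of Ref.~\cite{PMFM} has $\gamma=3$, $k_{\min}=2$, $\tau=10$, $I=0.85$ and $\theta=1$. Here $\Lambda=(\pi^2/6-1)^{-1}\approx1.551$ and $M=129$. For $J=4$ the two sides of \eqref{sparse} are approximately $23.7$ and $13.6$. Therefore
\[
g_c=0.075\,(1-e^{-0.1})\approx0.00714,\qquad 767<\beta_-<\beta_+<1074 .
\]
The lower bound proposed in Ref.~\cite{PMFM} is $(\theta-I)/k_{\min}=0.075$.

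\subsection{Multistability and random stimuli}

For $\gamma>3$ the states of low activity can be described without the sparseness condition.

\begin{theorem}\label{gap}
Let $\gamma>3$. There are $\delta>0$ and a function $\omega(\eps)$, tending to $0$ as $\eps\downarrow0$, with the following properties.

(a) W.h.p., for all $g\le a$, every trajectory either has at least $\delta N$ spikes at every step or eventually stops firing.

(b) Let $g=g_\eps$ with $\eps>0$ small and fixed. W.h.p.\ there is a periodic firing pattern with rate between $(1-\omega(\eps))\Psi(\eps)$ and $(1+\omega(\eps))\Psi(\eps)$, and no trajectory has rate strictly between $(1+\omega(\eps))\Psi(\eps)$ and $\delta$.
\end{theorem}

Thus $g_c\le a$ for every $\gamma>3$, and only two kinds of onset occur. Either $\alpha^+$ takes values at least $\delta$ arbitrarily close to $g_c$, or $g_c=a$ and \eqref{Psi} holds.

The jump does occur if $\langle k\rangle>2(1+A/a)$. To see this, put $k=\lfloor A/a\rfloor+1$ and successively delete nodes with fewer than $k$ neighbors. This removes fewer than $kN$ edges. A positive fraction of the edges, and hence of the nodes, remains. At $g=A/k<a$ these nodes can fire at every step.

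The pattern in Theorem~\ref{gap}(b) consists of order $N$ separate stars, each of which can be switched on or off independently. The number of coexisting firing patterns is therefore exponential in $N$. Igniting such stars requires no tuning of the initial state.

\begin{proposition}\label{random}
Let $k_0$ be the smallest positive value of $D$. Suppose that $g>a$ and $k_0g(\kappa I+k_0g)<a\theta$. Let each neuron independently fire at time $0$ with a fixed probability in $(0,1)$, and otherwise start with a uniform potential in $[0,\theta)$. Then w.h.p.\ at least a fixed positive fraction of the neurons fire at every step forever.
\end{proposition}

For the benchmark parameters this covers $0.0143\le g\le0.0428$.

\subsection{Resilience to damage}

\begin{corollary}\label{damage}
Under the hypotheses of any part of Theorem~\ref{main}, retain each node independently with probability $\varphi>0$. The critical coupling of the remaining network does not depend on $\varphi$.
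\end{corollary}

For $\gamma>3$ this includes damage that destroys the giant component.

\section{Analytical estimates}

Constants denoted by $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the degree assumptions and on $\tau,I,\theta$. We always let $N\to\infty$ before $\eps\downarrow0$ or $g\downarrow0$.

\subsection{An exact inequality for one neuron}

Define the \emph{trace} of a neuron and its asymptotic peak by
\[
Y_v(t)=\kappa\sum_{s=0}^t\lambda^{t-s}\chi_v(s)\in[0,1],\qquad y_v=\limsup_{t\to\infty}Y_v(t).
\]
At a spike $Y_v(t)\ge\kappa$. So $y_v\ge\kappa$ if $v$ is active, and $y_v=0$ otherwise.

\begin{lemma}\label{trace}
On any finite graph, for any initial state and all $t\ge1$,
\begin{equation}\label{finite}
\theta Y_v(t)\le\kappa I+\lambda^ta+g\sum_{u\sim v}Y_u(t-1).
\end{equation}
If $\chi_v(0)=0$ and $V_v(0)\le I$, the term $\lambda^ta$ can be dropped, and a spike of $v$ at time $t$ requires $\sum_{u\sim v}Y_u(t-1)\ge a/g$. In all cases,
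\begin{equation}\label{peak}
\theta y_v\le\kappa I+g\sum_{u\sim v}y_u,\qquad\text{and}\qquad
\sum_{u\sim v}y_u\ge\frac ag\quad\text{if $v$ is active}.
\end{equation}
\end{lemma}

\begin{proof}
Put $W(t)=\kappa V_v(t)+\theta Y_v(t)-\kappa I$. Since $V_v(t)+\theta\chi_v(t)\le U_v(t)$,
\[
W(t)\le\lambda W(t-1)+\kappa g\sum_{u\sim v}\chi_u(t-1).
\]
We have $W(0)\le a$ always, and $W(0)\le0$ in the special case. Iterate and use $V_v(t)\ge0$ to obtain \eqref{finite}. The other statements follow from $\kappa\theta-\kappa I=a$.
\end{proof}

A spike train of period $T$ has peak trace $\kappa/(1-\lambda^T)$, and the ISI formula of Ref.~\cite{PMFM} can be rewritten as $\theta\kappa/(1-\lambda^{T(k)})=\kappa I+g\alpha k$. Lemma~\ref{trace} thus turns that formula into a rigorous bound, with the mean input $\alpha k$ replaced by the sum of the neighbors' peak traces.

\subsection{Cores: proof of Theorem~\ref{main}(a)}

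The \emph{children} of a directed edge $v\to u$ are the edges $w\to v$ with $w\ne u$.

Let $g$ be small and $k=\lceil a/g\rceil$. By \eqref{peak}, every active neuron has at least $k$ active neighbors. Mark all directed edges at depth $0$, and mark an edge at depth $r+1$ if at least $k-1$ of its children are marked at depth $r$. By induction, every edge leaving an active neuron is marked at all depths.

On the tree, the probability of a mark decreases to a limit $x$. By Markov's inequality and the tail of $Z$,
\[
x\le\EE\min\{1,Zx/(k-1)\}\le C(x/k)^{\gamma-2}.
\]
Hence $x/k\le Ck^{-1/(3-\gamma)}$. An active neuron has at least $k$ marked incoming edges, so local convergence gives
\[
\alpha^+(g)\le\EE\min\Big\{1,\frac{D^2x^2}{k(k-1)}\Big\}\le C(x/k)^{\gamma-1}\le Cg^{(\gamma-1)/(3-\gamma)}.
\]

For the lower bound, let $\cH$ be the set of nodes with degree in $[K,2K]$, and let $\rho=\PP(K\le Z+1\le2K)\asymp K^{2-\gamma}$. Choose $K$ so that $K\rho\ge5\lceil A/g\rceil$. This is possible for all $g$, with $K\asymp g^{-1/(3-\gamma)}$ for small $g$. By local convergence, w.h.p.\ the degrees in the subgraph induced by $\cH$ have mean at least $0.9K\rho$ and mean square at most $C(K\rho)^2$.

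Successively delete nodes with fewer than $\lceil A/g\rceil$ remaining neighbors in $\cH$. The remaining degrees sum to at least $K\rho|\cH|/2$. By Cauchy--Schwarz, at least $|\cH|/(4C)\asymp NK^{1-\gamma}$ nodes remain. If they all fire at time $0$, they fire at every step. \qed

\subsection{Drivers and satellites}

From now on $\gamma\ge3$ and $\eps>0$ is small. In particular $\lceil A/g_\eps\rceil=M$. Put
\begin{equation}\label{T}
\zeta=1-m\eps,\qquad T=\Big\lceil\tau\ln\Big(1+\frac{\theta}{\eps(\theta-I)}\Big)\Big\rceil,\qquad
T'=\max\{n\in\mathbb Z:\kappa\lambda^n>m\eps\}.
\end{equation}
Both $T$ and $T'$ equal $\tau\ln(1/\eps)+O(1)$, and $T'\le T$ because $\lambda^{T'}>\eps>\lambda^T$.

The integer $T$ is the least $n$ with $(I+mg_\eps/\kappa)(1-\lambda^n)\ge\theta$. It is therefore the ISI of a neuron that receives $m$ pulses of size $g_\eps$ at every step. A neuron whose ISIs are all at least $T$ satisfies
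\begin{equation}\label{slow}
Y_v(t)\le\frac{\kappa}{1-\lambda^T}\le\frac{\kappa I+mg_\eps}\theta .
\end{equation}

Call $v$ a \emph{driver} if $y_v\ge\zeta$. Call $v$ a \emph{satellite} if it is active and has at most $m$ active neighbors.

\begin{lemma}\label{driver}
Let $g\le g_\eps$.

(i) A satellite has exactly $m$ active neighbors, all of them drivers. Its ISIs are eventually at least $T$.

(ii) A driver with $s$ satellite neighbors and $n$ other active neighbors satisfies $n+s/T'\ge M$.
\end{lemma}

\begin{proof}
Since $a/g\ge m/(1+\eps)\ge m-1+\zeta$, the first claim of (i) follows from \eqref{peak}. The second holds because a satellite eventually receives at most $m$ pulses per step.

A driver has $Y_v(t)>1-\kappa\lambda^{T'}$ for arbitrarily large $t$. It then fires at all of the times $t-T',\dots,t$. Each of the last $T'$ spikes follows a reset, and so needs at least $M$ pulses. In these $T'$ steps a satellite supplies at most one pulse, and any other active neighbor at most $T'$.
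\end{proof}

The next lemma is the converse construction.

\begin{lemma}\label{motif}
Let $g=g_\eps$, and let $\cH$ and $\cL$ be disjoint sets of neurons. Suppose that each neuron of $\cL$ has exactly $m$ neighbors in $\cH$ and is assigned a phase in $\{0,\dots,T-1\}$. Suppose also that each neuron of $\cH$ has at least $M$ neighbors of each phase. Then $\cH\cup\cL$ has an initial state with the following property. If no neighbor of $\cL$ outside $\cH$ fires before time $t$, then up to and including time $t$ the neurons of $\cH$ fire at every step, and those of $\cL$ fire with period $T$.
\end{lemma}

\begin{proof}
Let $\cH$ and the neurons of phase $0$ fire at time $0$. Start a neuron of phase $s>0$ at potential $(I+mg/\kappa)(1-\lambda^s)$. By induction on time, each neuron of $\cL$ receives exactly $m$ pulses per step and fires at the times congruent to $-s$ modulo $T$, while each neuron of $\cH$ receives at least $M$ pulses per step.
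\end{proof}

\subsection{A recursion that bounds all trajectories}

We need an elementary inequality of ballot type.

\begin{lemma}\label{ballot}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ in $[0,1]$ and independent of $Z$. For $s>1$,
\[
\PP(\xi_1+\dots+\xi_Z\ge s)\le\frac{\Lambda\,\EE\xi_1}{s-1}.
\]
\end{lemma}

\begin{proof}
Let $\sigma\ge2$ be the first index at which the partial sum reaches $s$. The probability in question is at most $\Lambda\EE[1/(\sigma-1)]$. The event $\{\sigma=n\}$ is symmetric in $\xi_1,\dots,\xi_{n-1}$, and on it their sum is at least $s-1$. Hence $\EE[\xi_1;\sigma=n]\ge(s-1)\PP(\sigma=n)/(n-1)$. Sum over $n$.
\end{proof}

In particular $\PP(\mathrm{Bin}(Z,x)\ge m)\le\nu x$. For $m=2$ this is the lemma, and for $m=1$ it is the union bound.

Assume \eqref{sparse} in this subsection and the next. Fix $\eta<1/J$ so close to $1/J$ that, for all small $\eps$,
\[
X:=\frac{\eta\theta-\kappa I}{g_\eps}\ge2+2\Lambda Q,\qquad J\eta<\zeta .
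\]
Put $\Gamma=2(J-1)Q$. Since $M\ge J(\theta/J-\kappa I)/g_*>2J+2J\Lambda Q$, we have
\begin{equation}\label{room}
\Lambda\Gamma<M-2 ,
\end{equation}
which also shows that $\beta_->0$.

We attach up to five labels to each directed edge $v\to u$. Informally, $\sH$ allows $v$ to be a driver, $\sF$ allows $y_v>\eta$, and $\sB$ allows $v$ to be active with little help from $u$. The labels $\sC$ and $\sL$ distinguish other active neurons from satellites.

At depth $0$ every edge has all five labels. Let $n_\sF$ be the number of children of an edge that have $\sF$ at depth $r$, let $n_{\sC\setminus\sF}$ be the number that have $\sC$ but not $\sF$, and so on. At depth $r+1$ the edge has
\begin{equation}\label{rules}
\begin{array}{lll}
\sH&\text{ if }&1+n_\sC+n_{\sL\setminus\sC}/T'\ge M;\\[2pt]
\sF&\text{ if }&\text{it has $\sH$, or }\ 1+n_\sF+\eta\,n_{\sC\setminus\sF}\ge X;\\[2pt]
\sB&\text{ if }&\text{it has $\sF$, or }\ n_\sF\ge m,\text{ or }\ n_\sB\ge J;\\[2pt]
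\sC&\text{ if }&\text{it has $\sF$, or }\ n_\sB\ge m;\\[2pt]
\sL&\text{ if }&n_\sH\ge m-1 .
\end{array}
\end{equation}
The labels at a fixed depth depend only on a ball of fixed radius in the graph. Since $J\ge2\ge m$, at each depth $\sH\Rightarrow\sF\Rightarrow\sB\Rightarrow\sC$.

\begin{lemma}\label{sound}
For every $g\le g_\eps$, every trajectory, every depth and every edge $v\to u$:
\begin{enumerate}
\item[(1)] if $v$ is a driver, the edge has $\sH$;
\item[(2)] if $y_v>\eta$, it has $\sF$;
\item[(3)] if $v$ is active and $y_u\le\eta$, it has $\sB$;
\item[(4)] if $v$ is active and the edge lacks $\sC$, then $v$ is a satellite and the edge has $\sL$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the depth, and identify a child $w\to v$ with the neuron $w$.

(1) By (4) at the previous depth, active children without $\sC$ are satellites and have $\sL$. Apply Lemma~\ref{driver}(ii), to which $u$ contributes at most $1$.

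(2) By (1) we may assume that $v$ is not a driver. Then $v$ has no satellite neighbor, so all its active children have $\sC$. Children without $\sF$ have peak trace at most $\eta$. By \eqref{peak}, $X<\sum_{w\sim v}y_w\le1+n_\sF+\eta n_{\sC\setminus\sF}$.

(3) By (2) we may assume that $y_v\le\eta$. Then all active children have $\sB$. If $n_\sF\le m-1$ and $n_\sB\le J-1$, then
\begin{equation}\label{toolittle}
\sum_{w\sim v}y_w\le m-1+J\eta<m-1+\zeta\le a/g,
\end{equation}
contradicting \eqref{peak}.

(4) The edge lacks $\sF$, so $y_v\le\eta$ and all active children have $\sB$. There are at most $m-1$ of them, so $v$ is a satellite. By Lemma~\ref{driver}(i), $m-1$ children are drivers, and these have $\sH$.
\end{proof}

On the tree, consider an edge pointing toward the root. Let $h_r,f_r,b_r,c_r,\ell_r$ be the probabilities that it has $\sH,\sF,\sB,\sC,\sL$ at depth $r\ge1$. Let $h,f,b,c,\ell$ be their upper limits as $r\to\infty$.

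\begin{lemma}\label{contract}
We have $b\le c\le\Gamma h$. This remains true if the rule for $\sH$ is replaced by any condition on the degree of $v$.
\end{lemma}

\begin{proof}
The children of an edge carry i.i.d.\ labels, independent of their number $Z$. Lemma~\ref{ballot} and the union bound give
\[
f\le h+\frac{\Lambda[(1-\eta)f+\eta c]}{X-2},\qquad
b\le(1+\nu)f+\frac{\Lambda b}{J-1},\qquad c\le f+\nu b .
\]
The second inequality gives $\nu b\le(J-1)(Q-1)f$. Hence $c\le(J-1)Qf$ and $(1-\eta)f+\eta c\le Qf$. The first inequality now gives $f\le h+f/2$, so $c\le\Gamma h$. Finally $b\le c$ because $\sB\Rightarrow\sC$.
\end{proof}

\emph{Upper bound for $\gamma=3$.} The rules for $\sH$ and $\sL$ give
\[
h\le\frac{\Lambda(c+\ell/T')}{M-2},\qquad
\ell\le\EE\min\{1,Zh\}\le h\Big(1+\Lambda+\Lambda\ln\frac1h\Big).
\]
If $h=0$, then $c=\ell=0$. Otherwise, divide the first inequality by $h$ and use Lemma~\ref{contract}:
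\[
\ln\frac1h\ge\frac{M-2-\Lambda\Gamma}{\Lambda^2}\,T'-C=\frac{\beta_-}2\ln\frac1\eps-O(1).
\]
In both cases $x:=c+\ell\le\eps^{\beta_-/2+o(1)}$.

Since $a/g>1$, an active neuron has at least two active neighbors. By Lemma~\ref{sound}(4), it has at least two incoming edges with $\sC$ or $\sL$. As the depth grows, the upper limit of the probability of this event at the root is at most
\[
\EE\min\{1,D^2x^2\}=O\big(x^2\ln(1/x)\big).
\]
Local convergence gives $\alpha^+(g)\le\eps^{\beta_-+o(1)}$ for all $g\le g_\eps$. Letting $\eps\downarrow0$ shows that $\alpha(g)=0$ for $g\le a/2$.

\emph{Upper bound for $\gamma>3$.} If an edge has fewer than $T'$ children, then $\sH$ requires $n_\sC\ge M-1$. Hence
\[
h\le\PP(Z\ge T')+\frac{\Lambda\Gamma h}{M-2},
\]
and \eqref{room} gives $h,c=O(T^{2-\gamma})$. If an active neuron has no incoming edge with $\sC$, all its active neighbors are satellites. By Lemma~\ref{driver}, it is then a driver of degree at least $MT'$. Therefore w.h.p., simultaneously for all $g\le g_\eps$ and all trajectories,
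\begin{equation}\label{few}
\frac{\#\{\text{active neurons}\}}N\le2\big[\langle k\rangle c+\PP(D\ge MT')\big]=O(T^{2-\gamma}).
\end{equation}

\subsection{The marginal exponent: lower bound in Theorem~\ref{main}(b)}

Let $\gamma=3$ and $g=g_\eps$. We first find the structure of Lemma~\ref{motif} in the network. It may ignite other neurons, whose pulses could disturb its phases, so we then show that this secondary activity never reaches $\cL$.

\emph{Step 1: the structure.} Fix $\vartheta\in(0,1)$ and define $K$ by $\ln K=(1-\vartheta)^{-4}MT/\Lambda_0^2$. Call a node a \emph{hub} if its degree is in $[K,K/\vartheta]$. The limiting density of hubs is at most $(1+o(1))c_0K^{-2}$. On the tree, an edge leads to a hub with probability $\rho\sim(1-\vartheta)\Lambda_0/K$.

Use the labels \eqref{rules}, with the rule for $\sH$ replaced by ``$v$ is a hub''. By Lemma~\ref{contract}, we can fix a depth $r$ with $b_r\le2\Gamma\rho$. Call a node a \emph{link} if
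\begin{itemize}
\item its degree is at most $K^{1-\vartheta}$ and it lies on no $4$-cycle;
\item exactly two of its neighbors are hubs;
\item none of the edges entering it from its other neighbors has $\sB$ at depth $r$.
\end{itemize}
Edges leaving hubs always have $\sB$. So the limiting density of links is
\[
\EE\Big[\binom D2\rho^2(1-b_r)^{D-2};\,D\le K^{1-\vartheta}\Big]
\sim c_0\rho^2(1-\vartheta)\ln K\sim\frac{MT}{1-\vartheta}\,c_0K^{-2}.
\]
Here we used $\EE[D^2;D\le x]\sim2c_0\ln x$. This logarithm is what allows arbitrarily many links per hub.

Regard the links as the edges of a graph on the hubs. This graph is simple, since no link lies on a $4$-cycle. Successively delete hubs with at most $MT$ remaining links, together with those links. For small $\eps$, w.h.p.\ at least $NK^{-2}$ links remain. Let $\cL$ and $\cH$ be the remaining links and hubs.

Gupta's theorem \cite{Gupta} states that the edges of a simple graph of minimum degree at least $d+1$ can be colored with $d$ colors so that every color appears at every vertex. Apply it with $d=MT$, and assign $M$ colors to each phase. The hypotheses of Lemma~\ref{motif} then hold. Start $\cH\cup\cL$ as in that lemma, and start all other neurons at rest.

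\emph{Step 2: the links are never disturbed.} Suppose that a neighbor of $\cL$ outside $\cH$ fires, and let $t_*$ be the first time that this happens. Such a neighbor is not a hub. We consider only times $t\le t_*$. Call a neuron \emph{fast at time $t$} if it is a hub or if its trace has exceeded $\eta$ by time $t$. At time $-1$ only hubs are fast. By Lemma~\ref{motif}, \eqref{slow} and $X>2$, no neuron of $\cL$ is fast.

We claim that, at every depth and for every edge $v\to u$:
\begin{enumerate}
\item[(i)] if $v$ is fast at time $t$, the edge has $\sF$;
\item[(ii)] if $v$ fires at time $t$ and $u$ is not fast at time $t-1$, the edge has $\sB$.
\end{enumerate}
We use induction on the depth. Claim (i) is clear if $v$ is a hub. Otherwise $v$ started at rest, and we may take $t$ to be the first time at which it is fast. Lemma~\ref{trace} gives $\sum_{w\sim v}Y_w(t-1)>X$. Since $v$ was not fast earlier, every child that has fired before $t$ has $\sB$, hence $\sC$, at the previous depth. Every child with $Y_w(t-1)>\eta$ has $\sF$. So the rule for $\sF$ is satisfied.

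For (ii), we may assume by (i) that $v$ is not fast at time $t$. If $v\in\cL$, both its hubs are children, because $u$ is not a hub. Then $n_\sF\ge2$. Otherwise $v$ started at rest, and Lemma~\ref{trace} gives $\sum_{w\sim v}Y_w(t-1)\ge a/g$. Again children that have fired have $\sB$, and children with trace above $\eta$ have $\sF$. As $Y_u(t-1)\le\eta$, the count in \eqref{toolittle} forces $n_\sF\ge2$ or $n_\sB\ge J$. This proves the claim.

Apply (ii) at time $t_*$. An edge from a non-hub into a link has $\sB$ at depth $r$, contradicting the definition of a link. Hence $t_*$ does not exist, and the neurons of $\cL$ fire with period $T$ forever. Therefore
\[
\alpha^-(g_\eps)\ge K^{-2}/T=\eps^{\beta_+(1-\vartheta)^{-4}+o(1)} .
\]
Since $\vartheta$ is arbitrary, Theorem~\ref{main}(b) is proved. \qed

\subsection{Finite variance: proofs of Theorem~\ref{gap} and Theorem~\ref{main}(c)}

Let $\gamma>3$, so that $m=1$. We do not assume \eqref{sparse} until Step 5.

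\begin{lemma}\label{small}
There are constants $\delta_1,C_1>0$ with the following property. Let $\cH$ be empty, or equal to $\{v:k_v\ge K\}$ for a fixed $K$, and put $\Sigma=\sum_{v\in\cH}k_v$. For a set $S$ disjoint from $\cH$, let $n(S)$ be the number of edges with one end in $S$ and the other in $S\cup\cH$. W.h.p., the bound
\[
n(S)\le C_1\Sigma^2/N
\]
holds for every such $S$ for which $|S|\le\delta_1N$, $n(S)\ge9|S|/8$, and each node of $S$ has at least two neighbors in $S\cup\cH$.

In particular, w.h.p.\ no nonempty set $S$ of at most $\delta_1N$ nodes spans $9|S|/8$ or more edges.
\end{lemma}

\begin{proof}
Consider a counterexample with $s=|S|$ and $n=n(S)>C_1\Sigma^2/N$. By Cauchy--Schwarz, $n\le\sum_{v\in S}k_v\le C\delta_1^{1/2}N$. The counterexample gives a collection of $2n$ half-edges that are paired among themselves. At least two of them lie at each of $s$ nodes outside $\cH$, and the rest lie in $\cH$.

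For $x>0$ and $0<z\le1$, the number of such collections is at most
\[
x^{-2n}z^{-s}e^{x\Sigma}\prod_v\Big(1+z\sum_{d\ge2}\binom{k_v}dx^d\Big)
\le x^{-2n}z^{-s}\exp\big(x\Sigma+CNzx^2+CNx^q\big).
\]
Indeed, the factor of $v$ is at most $\exp(zk_v^2x^2)$ if $k_vx\le1$, and at most $\exp(k_v^qx^q)$ otherwise. Choose
\[
R=\min\big\{(N/n)^{1/2-1/q},\,(nN)^{1/2}/\Sigma\big\},\qquad x=R(n/N)^{1/2},\qquad z=R^{-2}.
\]
If $\delta_1$ is small and $C_1$ is large, $R$ exceeds any prescribed constant. The argument of the exponential is at most $Cn$.

A given collection is paired within itself with probability at most $(2n/\sum_vk_v)^n$. Since $s\le8n/9$, the expected number of collections so paired is at most $C^nR^{-2(n-s)}\le(CR^{-2/9})^n$. Summing over $s$ gives $n(CR^{-2/9})^n\le n2^{-n}$.

The sum over $n$ tends to zero by dominated convergence. If $\cH$ is empty, then $R\to\infty$ for each fixed $n$. Otherwise $\Sigma^2/N\to\infty$, so each fixed $n$ eventually leaves the range of summation.

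For the last statement take $\cH=\emptyset$, after successively deleting from $S$ the nodes with at most one neighbor in $S$. This preserves the edge inequality and leaves $S$ nonempty.
\end{proof}

We work on the events of Lemma~\ref{small} for $\cH=\emptyset$ and for $K=T'$. Fix an integer $t_0$ with $\lambda^{t_0}\le1/4$, and put $\delta=\delta_1/(9t_0)$. Let $g\le g_\eps$, and let $\cN$ be the set of active neurons that are not satellites.

\emph{Step 1: low activity stays confined.} Suppose that a trajectory has rate below $\delta$. Then in some window of $t_0$ consecutive steps, the set $S_0$ of neurons that fire has size at most $\delta_1N/9$. Shift time so that this window begins at $0$. We may assume that $S_0\ne\emptyset$.

Starting from $S_0$, repeatedly add a path whose ends, possibly equal, are in the current set and whose one, two or three interior nodes are outside it. Each addition brings at least $4/3$ edges per new node. If the size ever reached $7|S_0|$, the first such set would have at most $9|S_0|$ nodes and at least $8/7$ edges per node. Lemma~\ref{small} excludes this. So the process stops at a set $S$ with $|S|\le\delta_1N$.

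Let $\partial S$ be the set of neighbors of $S$ outside $S$. Because no path can be added, every node outside $S$ has at most one neighbor in $S\cup\partial S$.

Suppose that $v$ is a first neuron outside $S\cup\partial S$ to fire, at a time $t\ge t_0$. Only one neighbor $u$ of $v$ has fired before $t$. It lies in $\partial S$, and at most one neighbor of $u$ has fired before $t$. By \eqref{finite}, for small $\eps$,
\[
Y_u(t-1)\le\kappa+g/\theta\le\kappa(2+\eps)\le1/2 .
\]
Applying \eqref{finite} to $v$ gives $a\le a/4+g/2$, which is false. Hence all activity stays in $S\cup\partial S$. The active neurons of $\partial S$ are satellites, so $\cN\subseteq S$ and $|\cN|\le\delta_1N$.

If $g\le a$, a single pulse never triggers a spike. There are then no satellites. Moreover, it suffices that fewer than $\delta N$ neurons fire at one step. Taking these neurons as $S_0$, no neuron outside $S$ ever fires again.

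\emph{Step 2: structure of a confined state.} If $g\le a$, take $\cH=\emptyset$. If $g=g_\eps$, take $\cH=\{v:k_v\ge T'\}$. Put $S'=\cN\setminus\cH$, and for $v\in S'$ let $d_v$ be the number of its neighbors in $\cN$.

If $v\in S'$ has a satellite neighbor, then $v$ is a driver of degree less than $T'$, and Lemma~\ref{driver}(ii) gives $d_v\ge M>4$. Otherwise $d_v\ge2$ is its number of active neighbors. So a node with $d_v=2$ has exactly two active neighbors, and \eqref{peak} gives $y_v\le2\kappa(1+\eps)<\zeta/2$. Two such nodes cannot keep a third active. Hence each node with $d_v=2$ has a neighbor in $\cN\cap\cH$, or a neighbor $w\in S'$ with $d_w\ge3$.

Let $n'$ be the number of edges between $S'$ and $\cN\cap\cH$. Then
\[
|S'|\le n'+\sum_{v:\,d_v\ge3}(1+d_v)\le4\Big(n'+\sum_{v\in S'}(d_v-2)\Big)\le8\big(n(S')-|S'|\big).
\]
Lemma~\ref{small} applies and gives $n(S')\le C_1\Sigma^2/N$. For $g\le a$ we have $\Sigma=0$, so no neuron is active. This proves Theorem~\ref{gap}(a).

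\emph{Step 3: the sharp upper bound.} Let $g=g_\eps$. Now $\Sigma=O(NT^{2-\gamma})$, so $n(S')=O(NT^{4-2\gamma})$. By local convergence, the number of nodes of $\cH$ with a neighbor in $\cH$ is also $O(NT^{4-2\gamma})$ w.h.p. Thus only $O(NT^{4-2\gamma})$ neurons of $\cN$ have a neighbor in $\cN$. Every other neuron of $\cN$ has only satellites as active neighbors, and so has degree at least $MT'$ by Lemma~\ref{driver}.

Each satellite fires at rate at most $1/T$ and is attached to a driver, which belongs to $\cN$. A neuron $v\in\cN$ and its satellites therefore produce on average at most $1+k_v/T$ spikes per step. This is at most $1+M$ if $k_v<MT'$. So w.h.p.\ every rate below $\delta$ is at most
\[
\EE[1+D/T;\,D\ge MT']+O(T^{4-2\gamma})=(1+o(1))\Psi(\eps).
\]
Here we used $\EE[D;D\ge x]\sim\frac{\gamma-1}{\gamma-2}\,x\,\PP(D\ge x)$ and $4-2\gamma<1-\gamma$.

\emph{Step 4: the matching pattern.} Now let $\cH$ consist of the nodes of degree at least $MT$ whose ball of radius $4$ is a tree containing no other node of degree at least $MT$. Let $\cL$ be the set of their neighbors. Assign phases and start $\cH\cup\cL$ as in Lemma~\ref{motif}, with all other neurons at rest.

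No two nodes of $\cL$ are adjacent. A neuron outside $\cH\cup\cL$ has at most one neighbor in that set, and this neighbor lies in $\cL$. Until some outside neuron fires, \eqref{slow} bounds the traces in $\cL$ by $\kappa(1+\eps)<a/g_\eps$. By Lemma~\ref{trace}, no outside neuron ever fires. The firing pattern is periodic, with rate $N^{-1}\sum_{v\in\cH}(1+\deg(v)/T)$.

On the tree, a root of degree $k\ge MT$ fails to belong to $\cH$ with probability at most
\[
k(1+\nu+\nu^2+\nu^3)\,\PP(Z+1\ge MT)=O(kT^{2-\gamma}).
\]
For fixed $R$ this tends to zero uniformly in $k\le RT$. So w.h.p.\ the rate is at least $(1-o(1))\EE[1+D/T;\,MT\le D\le RT]$, and it is at most $(1+o(1))\EE[1+D/T;\,D\ge MT]$. As $R$ is arbitrary, the rate is $(1+o(1))\Psi(\eps)$. This proves Theorem~\ref{gap}(b).

\emph{Step 5: sparse networks.} Assume \eqref{sparse}. By \eqref{few}, for small $\eps$, w.h.p.\ every trajectory with $g\le g_\eps$ has fewer than $\delta N$ active neurons. Theorem~\ref{main}(c) now follows from the two parts of Theorem~\ref{gap}. \qed

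\subsection{Random stimuli and damage}

\begin{proof}[Proof of Proposition~\ref{random}]
Write $g=(1+\eps)a$, where $\eps$ need not be small. Then $T$ in \eqref{T} is the ISI under one pulse per step. Under this input, the first spike of a neuron occurs at any given time in $\{0,\dots,T-1\}$ with positive probability.

Consider a node with the following properties:
\begin{itemize}
\item it fires at time $0$, its ball of radius $4$ is a tree, and all nodes at distances $1$, $2$ and $3$ have degree $k_0$;
\item for each $s\in\{0,\dots,T-1\}$, at least $\lceil A/g\rceil$ of its neighbors would first fire at time $s$ under one pulse per step;
\item the nodes at distances $2$ and $3$ start with $\chi=0$ and $V\le I$.
\end{itemize}
This has positive probability on the marked tree, so such nodes have positive limiting density.

Put $\bar y=(\kappa I+k_0g)/\theta$, so that $k_0\bar y<a/g$. By Lemma~\ref{trace}, the traces at distance $3$ never exceed $\bar y$, whatever the rest of the network does. Until a node at distance $2$ fires, the ISIs at distance $1$ are at least $T$. As in \eqref{slow}, the traces there are at most $(\kappa I+g)/\theta\le\bar y$. By Lemma~\ref{trace} again, no node at distance $2$ ever fires. The central node then fires at every step, as in Lemma~\ref{motif}.
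\end{proof}

\begin{proof}[Proof of Corollary~\ref{damage}]
Given its degrees, the retained pairing is again uniform, and its limiting degree law is $\mathrm{Bin}(D,\varphi)$ \cite{Fountoulakis}. The assumptions on the degrees are inherited, with the same $\gamma$ and with $c_0$ replaced by $\varphi^{\gamma-1}c_0$. The new excess degree is $\mathrm{Bin}(Z,\varphi)$. For $\gamma\ge3$, Lemma~\ref{ballot} shows that the new $\Lambda$ is at most $\varphi\Lambda$, and the new $\nu$ is at most $\varphi\nu$. So \eqref{sparse} persists, and Theorem~\ref{main} gives the same $g_c$.
\end{proof}

\section{Discussion}

In sufficiently sparse scale-free networks the critical coupling takes only the values $0$, $a/2$ and $a$, and the network enters only through the sign of $\gamma-3$. Saturated hubs support the activity in all three regimes, as observed in Ref.~\cite{PMFM}. The mean-field theory misses the onset because it gives every neuron the average input. Near onset the activity is concentrated around rare hubs, whose neighbors receive a pulse at every step however small the global rate is. For $\gamma>3$ the predicted jump does occur when the mean degree is large enough.

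Our results concern the limit $N\to\infty$ and the most favorable initial state. They do not conflict with the value $g_c=0.11$ measured in Ref.~\cite{PMFM} at $N=5\times10^4$ for a particular stimulus. For those parameters the exponents in Theorem~\ref{main}(b) are so large that the neighborhood of $a/2$ is out of reach of direct simulation. The echo mechanism itself needs only moderate degrees. At $g=0.07$, under one pulse per step, the ISI is $10$ and $\lceil A/g\rceil=14$. A star with $140$ leaves can therefore fire forever.

Several questions remain open. For $\gamma\ge3$ we have proved activity just above $g_c$ and in the range of Proposition~\ref{random}, but not for every larger coupling, since the dynamics is not monotone in $g$. For $\gamma=3$ we have bracketed the critical exponent without proving that it exists, and we have excluded macroscopic activity below $a/2$ but not activity on $o(N)$ neurons. We also do not know whether a random stimulus ignites the network for $a/2<g\le a$. Finally, the degree-dependent couplings of Ref.~\cite{PMFM} remove the advantage of hubs and call for different constructions.

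\end{document}
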